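# A Note on Deciding and Certifying Membership in Base Polyhedra from Inexact Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujishige (2019) gave a membership test for base polyhedra that reaches its conclusion without a certificate. We show that for inexact function values the absence of a certificate can be unavoidable. Suppose that a real-valued submodular function on $n$ elements is evaluated with fixed, adversarial relative errors of size at most $\varepsilon\le 1/2$. Exact membership of the origin can be decided in randomized polynomial time, in the real-number model, if and only if $\varepsilon=O((\log n)/n)$. For certificates consisting of polynomially many values the threshold is $\varepsilon=n^{-4/3}$, up to polylogarithmic factors. The second threshold also governs the number of oracle calls of randomized algorithms that never err.

*Keywords:* Submodular function minimization, base polyhedra, inexact oracles, certificates

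## 1. Introduction

Submodular function minimization (SFM) has combinatorial strongly polynomial algorithms [13, 17], and Ene and Nguyen [5] have recently reduced the number of function evaluations of a strongly polynomial algorithm to $O(n^2\log n)$. A basic case is the membership problem: given a submodular $f$ with $f(\emptyset)=f(V)=0$, decide whether $\mathbf 0$ lies in the base polyhedron $B(f)$, that is, whether $f\ge 0$. General SFM reduces to this problem [10]. Fujishige [9] solved it by Chubanov's algorithm and observed that a positive answer comes with no dual certificate.

With exact values this is a feature of one algorithm only, since a convex combination of extreme bases certifies membership by $O(n^2)$ values. The present note asks whether certifying can be inherently harder than deciding. We allow each value a relative error $\varepsilon$. Such errors preserve signs, so the answer remains exactly determined. We prove the following for $0<\varepsilon\le1/2$.

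1. Membership can be decided with bounded error probability by $n^{O(1)}2^{O(\varepsilon n)}$ oracle calls and real arithmetic operations, and $\Omega(e^{\varepsilon n/16})$ calls are necessary (Theorems 4 and 5). For integer-valued functions this also yields approximate SFM with a multiplicative guarantee (Theorem 6).
2. If $\varepsilon\le n^{-4/3}/\ln^3 n$, then membership has certificates of polynomial size. A randomized algorithm that never errs finds one with a polynomial expected number of calls, although not in polynomial time (Theorem 9).
3. For the cut function of the complete graph, every certificate has at least $\frac16\exp(c\sqrt\varepsilon\,n^{2/3})$ values, where $c>0$ is an absolute constant (Theorem 10).

The lower bounds are stated for large even $n$. At $\varepsilon=1/n$, membership is thus decidable in randomized polynomial time, whereas certificates, and hence deterministic algorithms, need $\exp(\Omega(n^{1/6}))$ values.

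Horel and Singer [12] studied this kind of oracle for submodular maximization. For minimization, additive guarantees under inexact evaluation appear in [2, 4]. For convex functions, Belloni, Liang, Narayanan, and Rakhlin [1] showed that random walks reach additive accuracy $\delta$ under additive errors of order $\delta/n$, and lower bounds are given in [16, 19]. Additive guarantees do not by themselves determine the sign of a real minimum. A different weak oracle, which compares two values exactly, is treated for symmetric functions by Fox and Woodruff [7].

Our first result combines the random walk idea of [1] with the ring family technique of [3, 13]. Its lower bound is a hidden partition argument in the manner of [6, 20]. The main contribution is the exponent $4/3$, for which we know of no precedent.

## 2. Definitions and Preliminaries

Let $|V|=n\ge2$, and let $\mathbf 1_X$ be the characteristic vector of $X\subseteq V$. For a vector $x$ we write $x(X)=\sum_{v\in X}x(v)$ and $\{x>\theta\}=\{v\mid x(v)>\theta\}$.

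For a submodular $f:2^V\to\mathbb R$ with $f(\emptyset)=0$, define the base polyhedron and the Lovász extension by
$$B(f)=\{b\in\mathbb R^V\mid b(X)\le f(X)\ (\forall X\subseteq V),\ b(V)=f(V)\},\qquad \hat f(x)=\max_{b\in B(f)}\langle b,x\rangle .$$
We use two standard facts (see [8]).

**(F1)** Order $V$ as $v_1,\dots,v_n$ by nonincreasing $x$. The maximum is attained by the *greedy base* $b(v_i)=f(\{v_1,\dots,v_i\})-f(\{v_1,\dots,v_{i-1}\})$. If $x\in[\alpha,\beta]^V$, then
$$\hat f(x)=\alpha f(V)+\int_\alpha^\beta f(\{x>\theta\})\,d\theta .$$

**(F2)** For a chain $\emptyset=S_0\subset\dots\subset S_k=V$, let $f_i(Y)=f(S_{i-1}\cup Y)-f(S_{i-1})$ for $Y\subseteq S_i\setminus S_{i-1}$. Then $\sum_i\hat f_i(x)\le\hat f(x)$, with equality if all $S_i$ are level sets of $x$.

Call $f$ *normalized* if $f(\emptyset)=f(V)=0$. If $f$ is normalized and $f\le U$, then every base satisfies $|b(X)|\le U$ for all $X$, and $\|b\|_1\le2U$.

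Throughout, $0<\varepsilon\le1/2$. An *$\varepsilon$-oracle* for $f$ is a fixed function $\varphi:2^V\to\mathbb R$ such that
$$|\varphi(X)-f(X)|\le\varepsilon|f(X)|\qquad(\forall X\subseteq V).\tag{1}$$
It need not be submodular. Algorithms know $\varepsilon$, use exact real arithmetic, and may draw uniform random reals.

A normalized submodular $g$ is *consistent with $\varphi$ on* $\mathcal Q\subseteq2^V$ if $|\varphi(X)-g(X)|\le\varepsilon|g(X)|$ for all $X\in\mathcal Q$. The family $\mathcal Q$ is a *certificate* if every such $g$ is nonnegative. An algorithm that never errs can assert membership only after querying a certificate. Indeed, $\varphi$ restricted to $\mathcal Q$ extends to an $\varepsilon$-oracle for any consistent $g$.

A set $X$ *separates* the ordered pair $(u,v)$ if $u\in X$ and $v\notin X$. The next estimate is standard (cf. [11]).

**Lemma 1.** *Let $\emptyset\ne Y\subsetneq V$, and for $u\in Y$, $v\notin Y$ let $X_{uv}$ separate $(u,v)$. One can list fewer than $n^2$ sets $Z_i$ such that every submodular $f$ satisfies*
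$$f(Y)\le\sum_{u\in Y,\,v\notin Y}f(X_{uv})-\sum_i f(Z_i).$$

PROOF: Compute $Y=\bigcup_{u\in Y}\bigcap_{v\notin Y}X_{uv}$ by binary operations. For each intersection list the union of the same two sets, and for each union list their intersection. Add the corresponding submodular inequalities. $\square$

For a set $A$ of ordered pairs, let $\mathcal D(A)$ consist of the sets that separate no pair in $A$. This family contains $\emptyset$ and $V$ and is closed under union and intersection. Given such a family $\mathcal D$, let $\overline X$ be its smallest member containing $X$. Let $\mathcal T(\mathcal D)$ consist of one maximal chain of $\mathcal D$ and the sets $\overline{\{v\}}$ for $v\in V$. The extension below follows Schrijver [17].

**Lemma 2.** *Let $g$ be normalized and submodular, with $0\le g\le\mu$ on $\mathcal T(\mathcal D)$. Then $|g|\le n^2\mu$ on $\mathcal D$. Moreover,*
$$g^{\mathcal D}(X)=g(\overline X)+2n^2\mu\,|\overline X\setminus X|$$
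*is normalized and submodular on $2^V$, and $|g^{\mathcal D}|\le3n^3\mu$.*

PROOF: Each $X\in\mathcal D$ is a union of differences of consecutive members of the chain, so (F2) gives $g(X)\ge-n\mu$. It is also a union of at most $n$ sets $\overline{\{v\}}$. Hence $g(X)\le n\mu+(n-1)n\mu=n^2\mu$.

It follows that $k(X)=g(X)+2n^2\mu|X|$ is nondecreasing on $\mathcal D$. Since $\overline{X\cup Y}=\overline X\cup\overline Y$ and $\overline{X\cap Y}\subseteq\overline X\cap\overline Y$, the function $X\mapsto k(\overline X)$ is submodular. It differs from $g^{\mathcal D}$ by a modular function. The last bound is immediate. $\square$

## 3. Membership in Base Polyhedra and a Random Walk

For later use we work with a slightly more general oracle. A *marking oracle* for a normalized $f$ either marks $X$ or returns $\varphi(X)$ with $|\varphi(X)-f(X)|\le\varepsilon f(X)$. Thus every negative set is marked. The sets $\emptyset$ and $V$ are unmarked. An $\varepsilon$-oracle becomes a marking oracle when we mark exactly the sets with $\varphi(X)<0$.

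Consider a family $\mathcal D=\mathcal D(A)$ such that no set in $\mathcal T(\mathcal D)$ is marked. Suppose that the maximum of $\varphi$ on $\mathcal T(\mathcal D)$ is positive, and rescale $f$ and $\varphi$ so that it equals $3n^2$. Apply Lemma 2 with $\mu=6n^2$, and put
$$h=f^{\mathcal D},\qquad \psi(X)=\varphi(\overline X)+2n^2\mu\,|\overline X\setminus X|,\qquad U=18n^5 .\tag{2}$$
Then $|h|\le U$. Call $X$ *terminal* if $\overline X$ is marked or $\psi(X)\le3$. The definitions give two properties.

- If $X$ is not terminal, then $|\psi(X)-h(X)|\le\varepsilon h(X)$ and $h(X)>2$.
- If $X$ is terminal and $\overline X$ is unmarked, then $X=\overline X$ and $f(X)\le6$.

Fix a pair $(u,v)$ and let $K=\{x\in[0,1]^V\mid x(u)=1,\ x(v)=0\}$. A point $x\in K$ is terminal if $\{x>\theta\}$ is terminal for some $\theta\in[0,1)$. For other points put $\hat\psi(x)=\int_0^1\psi(\{x>\theta\})\,d\theta$. At most $n$ calls suffice to test a point and to compute $\hat\psi(x)$.

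Procedure $\mathrm{Walk}(u,v)$ starts at a uniform point of $K$. Let $r=1/(4nU)$. From $x$ it proposes a point $y$ by adding independent uniform numbers from $[-r,r]$ to the free coordinates and reflecting at $0$ and $1$. It moves to $y$ with probability $\frac12\min\{1,(\hat\psi(x)/\hat\psi(y))^{2n}\}$. As soon as the starting point or a proposal is terminal, it stops and returns a terminal set separating $(u,v)$.

**Lemma 3.** *Suppose that some $R$ separating $(u,v)$ has $h(R)\le1$. Then $\mathrm{Walk}(u,v)$ stops within $n^{O(1)}2^{O(\varepsilon n)}$ steps with probability at least $1-4^{-n}n^{-4}$.*

PROOF: Let $\Omega$ be the set of nonterminal points. Put $p=\max\{\hat h,1\}^{-2n}$. Let $\tilde p=\hat\psi^{-2n}$ on $\Omega$ and $\tilde p=p$ elsewhere. With $\Gamma=(1-\varepsilon)^{-2n}\le16^{\varepsilon n}$ we have $\Gamma^{-1}\le\tilde p/p\le\Gamma$.

The proposal density $q(x,y)$ is symmetric. Until it stops, the procedure therefore follows the lazy Metropolis chain for $\tilde p$. If $q(x,y)>0$, then $|\hat h(x)-\hat h(y)|\le2Ur=1/(2n)$, so $p(x)/p(y)\le e$.

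Let $\delta=r/n$ and $Tx=(1-\delta)x+\delta\mathbf 1_R$. For $x\in\Omega$ we have $\hat h(x)>2$, and convexity gives $\max\{\hat h(Tx),1\}\le(1-\delta/2)\hat h(x)$. Hence
$$p(x)\le(1-\delta/2)^{2n}p(Tx)\le(1-\delta)^{n-1}p(Tx).$$
The Jacobian of $T$ is $(1-\delta)^{n-2}$, so every function $k\ge0$ satisfies
$$\int_\Omega k(Tx)p(x)\,dx\le(1-\delta)\int_K k(x)p(x)\,dx.\tag{3}$$

Let $F$ vanish outside $\Omega$, and put $D=\iint(F(x)-F(y))^2p(x)q(x,y)\,dx\,dy$. The triangle inequality in $L^2$ and (3) give
$$\frac{\delta^2}{4}\int F^2p\le\int_\Omega(F(x)-F(Tx))^2p(x)\,dx .\tag{4}$$
We also have $\int\min\{q(x,y),q(Tx,y)\}\,dy\ge(1-\delta/(2r))^n\ge1/2$. Integrate
$$(F(x)-F(Tx))^2\le2(F(x)-F(y))^2+2(F(Tx)-F(y))^2$$
against this minimum, and apply (3) to the second term. This bounds the right-hand side of (4) by $8D$. The Dirichlet form of the chain thus satisfies
$$\frac14\iint(F(x)-F(y))^2q(x,y)\min\{\tilde p(x),\tilde p(y)\}\,dx\,dy\ \ge\ \frac{D}{4e\Gamma}\ \ge\ \lambda\int F^2\tilde p,$$
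where $\lambda=\delta^2/(350\Gamma^2)$.

The transition operator killed outside $\Omega$ is self-adjoint and positive semidefinite on $L^2(\tilde p)$, so its norm is at most $1-\lambda$. The probability of surviving $N$ steps is therefore at most
$$(\sup\tilde p/\inf\tilde p)^{1/2}(1-\lambda)^N\le\Gamma U^ne^{-\lambda N}.$$
It suffices to take $N=O(\lambda^{-1}n\log n)$. $\square$

We cut the walk off after this number of steps and say that it *fails* if it has not stopped.

---

**Algorithm Membership**

**Input:** a marking oracle for a normalized submodular function $f$.

**Output:** a marked set, or the assertion $\mathbf 0\in B(f)$. Whenever a queried set is marked, return it at once.

(0) Put $A\leftarrow\emptyset$.

(1) Put $\mathcal D\leftarrow\mathcal D(A)$, query $\mathcal T(\mathcal D)$, and let $Y$ maximize $\varphi$ there. If $\varphi(Y)=0$, assert $\mathbf 0\in B(f)$. Otherwise rescale so that $\varphi(Y)=3n^2$.

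(2) For all $u\in Y$ and $v\notin Y$, run $\mathrm{Walk}(u,v)$ to obtain a set $X_{uv}$. If a walk fails, add its pair to $A$ and go to (1).

(3) Query the sets $Z_i$ of Lemma 1.

---

Call a run *accurate* if, whenever $\mathrm{Walk}(u,v)$ fails, the current $h$ exceeds $1$ on all sets separating $(u,v)$.

**Theorem 4.** *Algorithm Membership uses $n^{O(1)}2^{O(\varepsilon n)}$ calls and operations. Its run is accurate with probability at least $1-4^{-n}$, and an accurate run asserts membership only if $\mathbf 0\in B(f)$. In particular, given an $\varepsilon$-oracle, it decides membership with this probability, and any set it returns has $f(X)<0$.*

PROOF: Since $Y\in\mathcal D$, each return to Step (1) adds a new pair. So there are at most $n^2$ rounds and $n^4$ walks, and Lemma 3 gives the bounds on complexity and probability.

If Step (3) is reached, then $\sum f(X_{uv})\le6n^2/4$, while $f(Y)\ge2n^2$. By Lemma 1 some $Z_i$ is negative, hence marked, and the algorithm stops.

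In an accurate run every negative set stays in $\mathcal D$, because $h=f$ on $\mathcal D$. When $\varphi(Y)=0$, Lemma 2 with $\mu=0$ gives $f=0$ on $\mathcal D$. Hence there is no negative set. $\square$

The exponent $\varepsilon n$ is optimal up to a constant factor. Let $n=2N$, and let $f_0(X)=|X|\,|V\setminus X|$ be the cut function of the complete graph. For an $N$-element set $R$, write $a=|X\cap R|$ and $b=|X\setminus R|$. Then
$$f_0(X)=2a(N-a)+2b(N-b)+(a-b)^2 .\tag{5}$$
For fixed nonempty $X$ and uniformly random $R$, Hoeffding's inequality for sampling without replacement gives
$$\Pr[\,|a-b|>\xi\,]\le2\exp(-\xi^2/(2|X|)).\tag{6}$$

**Theorem 5.** *For even $n$, any algorithm that decides membership from every $\varepsilon$-oracle with probability at least $2/3$ makes at least $\frac16e^{\varepsilon n/16}$ calls in the worst case. This holds even for integer-valued $f$ with $|f|\le n^2$.*

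PROOF: The function $f_R(X)=2a(N-a)+2b(N-b)-(a-b)$ is normalized and submodular, and $f_R(R)<0$. By (5), $|f_R-f_0|\le2(a-b)^2$. Applying (6) to the smaller of $X$ and $V\setminus X$, we see that
$$|f_R(X)-f_0(X)|\le\tfrac\varepsilon2f_0(X)\tag{7}$$
fails with probability at most $2e^{-\varepsilon n/16}$.

Answer $f_0(X)$ where (7) holds and $f_R(X)$ elsewhere. This is an $\varepsilon$-oracle for $f_R$. An algorithm with $q$ calls distinguishes it from the oracle $f_0$ with advantage at most $2qe^{-\varepsilon n/16}$, and this advantage must be at least $1/3$. $\square$

## 4. Submodular Function Minimization

As in [3, 9], we pass from membership to minimization by shifting the values on the nonempty proper subsets. A shift destroys relative accuracy near the new zero. Marking the sets near that level removes the difficulty.

**Theorem 6.** *Let $f$ be an integer-valued submodular function, not necessarily normalized, with minimum $f^*$ and a known bound $|f|\le M$, where $M\ge2$. Let $0<\eta\le1/2$ and $\varepsilon\le\eta/40$. From an $\varepsilon$-oracle one can find, with probability at least $2/3$, a set $Z$ with $f(Z)\le f^*+\eta|f^*|$. The number of calls and operations is $\mathrm{poly}(n,1/\eta,\log M)\,2^{O(\varepsilon n/\eta)}$.*

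PROOF: Keep a current set $Z$, and put $c=\varphi(Z)$ and $t=c-\eta|c|/2$. Mark $X$ if $\varphi(X)<c-\eta|c|/4$. An unmarked $X$ has $\varphi(X)-t\ge\eta|c|/4\ge\eta|t|/5$, and so
$$|\varphi(X)-f(X)|\le2\varepsilon|\varphi(X)|\le\frac{11\varepsilon}{\eta}(\varphi(X)-t).$$
Consequently $f(X)\ge t$, and $\varphi(X)-t$ approximates $f(X)-t$ with relative error at most $17\varepsilon/\eta<1/2$.

If $\emptyset$ or $V$ is marked, make it the current set. Otherwise consider the function equal to $f-t$ on nonempty proper subsets and to $0$ on $\emptyset$ and $V$. It is submodular, because it arises from $f-t$ by lowering those two values. Run Algorithm Membership on it. If a marked set is found, make it the current set and repeat.

Nonzero values of $|\varphi|$ lie in $[1/2,2M]$, so there are $O(\eta^{-1}\log M)$ updates. By repeating each run we may assume, with probability at least $2/3$, that the final assertion of membership is correct. Then $f^*\ge t$, and hence $f(Z)-f^*\le(\eta/2+2\varepsilon)|c|$. Since $t\le f^*\le f(Z)$, we also have $|f^*|\ge\frac34|c|$. The claim follows. $\square$

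Such a set $Z$ is negative whenever $f^*<0$. For fixed $\eta$, Theorem 5 therefore shows that the exponent is again optimal up to a constant factor.

## 5. Certificates of Membership

### 5.1. Construction of certificates

The construction takes the greedy base at a random point and bounds its error by finite differences. Finite differences at a random point were used to approximate subgradients by Lee, Sidford, and Vempala [14]. Submodularity lets us take them separately on short segments of the greedy order. The error then splits into pieces of dimension about $n^{1/3}$, and it is this splitting that produces the exponent $4/3$.

We need the following form of a theorem of Lewis [15]. Norms without a subscript are Euclidean.

**Lemma 7.** *Let $z$ be uniform on a set of at least two vectors in $\{0,1\}^V$, and let $y=\mathbb Ez$. There are $k\le n$, vectors $a_v\in\mathbb R^k$, and a nonzero random vector $\zeta=\zeta(z)\in\mathbb R^k$ such that*
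$$z(v)-y(v)=\langle a_v,\zeta\rangle,\qquad\mathbb E\zeta=0,\qquad\mathbb E\big[\zeta\zeta^{\top}/\|\zeta\|\big]=\mathrm{Id}.$$
*Moreover, $\|a_v\|\le1$, with $a_v=0$ if $z(v)$ is constant. Every orthogonal projection $\Pi$ satisfies $\mathbb E\|\Pi\zeta\|\le\sqrt{n\operatorname{rank}\Pi}$.*

PROOF: Let $\zeta_0$ be the coordinate vector of $z-y$ in a basis of the span of its values. Choose an invertible $T$ maximizing $\ln|\det T|-\mathbb E\|T\zeta_0\|$. The maximum exists because the second term is a norm of $T$. For $\zeta=T\zeta_0$, the first-order condition is the third identity.

This identity gives $a_v=\mathbb E[(z(v)-y(v))\zeta/\|\zeta\|]$, which proves the claims on $a_v$. Taking traces gives $\mathbb E\|\zeta\|=k$ and $\mathbb E[\|\Pi\zeta\|^2/\|\zeta\|]=\operatorname{rank}\Pi$. The last claim follows from the Cauchy–Schwarz inequality. $\square$

Put $L=\ln n$, and let $U=18n^5$ as before.

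**Proposition 8.** *Let $n$ be sufficiently large and $\varepsilon'\le4n^{-4/3}L^{-3}$. Let $\mathcal R$ be a nonempty family of sets separating a pair $(u_0,v_0)$. From $\mathcal R$ alone one can generate a random family $\mathcal Q$ of $n^{O(1)}$ sets with the following property.*

*Let $h$ be normalized and submodular, with $0\le h\le U$, and with $h\ge1$ on all sets separating $(u_0,v_0)$. Say that $\mathcal Q$ settles $R$ if $g(R)\ge0$ for every normalized submodular $g$ satisfying $|g-h|\le\varepsilon'h$ on $\mathcal Q$. Then the expected fraction of $\mathcal R$ settled by $\mathcal Q$ is at least $1/(4U)$.*

PROOF: If $|\mathcal R|=1$, take $\mathcal Q=\mathcal R$. Otherwise apply Lemma 7 to $z=\mathbf 1_R$, with $R$ uniform in $\mathcal R$. Put
$$s=\frac1{20\sqrt L},\qquad d=\Big\lceil\frac{n^{1/3}}{L^{3/2}}\Big\rceil,\qquad\rho=\frac{ds^2}{10n}.$$

*Step 1: a random point.* For $\omega\in\mathbb R^k$ define $x_\omega(v)=y(v)+\langle a_v,\omega\rangle$. Let $G$ be a standard Gaussian vector in $\mathbb R^k$, and put $\Phi(t)=\mathbb E\,\hat h(x_{\sqrt tG})$. Since $x_\omega(u_0)=1$ and $x_\omega(v_0)=0$, (F1) gives $1\le\Phi(t)\le U(1+2n)\le n^7$ for $t\le1$.

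Consider the grid $s^2,\ s^2+\rho^2,\ s^2+2\rho^2,\dots$ in $[s^2,2s^2]$. The product of the ratios of consecutive values of $\Phi$ is at most $n^7$. Hence some grid point $t$ satisfies
$$\Phi(t+\rho^2)-\Phi(t)=O(\rho^2L^2)\,m,\qquad\text{where } m=\Phi(t)\ge1.\tag{8}$$
We describe a family for this $t$. The family $\mathcal Q$ is the union of these families over all grid points, so it does not depend on $h$.

Let $\omega=\sqrt t\,G$, $x=x_\omega$, and $S_\theta=\{x>\theta\}$. Except with probability $O(n^{-25})$, we have

**(E1)** $\|\omega\|\le\sqrt n$ and $x\in[-1,2]^V$.

*Step 2: intervals and subspaces.* Assume (E1), and take $\tau$ uniform in $[0,1)$. Bisect the root interval $(\tau-4,\tau+4]$ repeatedly until the lengths are at most $n^{-11}$. This gives $O(L)$ generations of intervals. Put $V_I=\{v\mid x(v)\in I\}$, and keep only the intervals with $V_I\ne\emptyset$. For each of them choose $v_I\in V_I$ and define
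$$a_{I,v}=a_v-a_{v_I}\quad(v\in V_I),\qquad\sigma_I=\frac{6n|I|}{ds}.$$

Define subspaces $E_I\subseteq\mathbb R^k$ from the root downward. Start with the subspace of the parent, or with $\{0\}$ at the root. While some $a_{I,v}$ has distance more than $\sigma_I$ from the current subspace, adjoin it. We claim that, except with probability $O(nL2^{-d})$,

**(E2)** fewer than $d$ vectors are adjoined at each interval.

Otherwise, for the length $|I|$ of some generation, there are an element $v'$ and a $d$-element set $D$ with two properties. The vectors $a_v-a_{v'}$, $v\in D$, span a parallelepiped of volume at least $\sigma_I^d$, and $|x(v)-x(v')|\le|I|$ for all $v\in D$. The first property does not involve $\omega$. When it holds, the Gaussian vector $(x(v)-x(v'))_{v\in D}$ has density at most $(\sqrt{2\pi}\,s\sigma_I)^{-d}$. The second property then has probability at most $(d/(6n))^d$. There are at most $n(en/d)^d$ choices of $(v',D)$, which proves the claim.

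Let $P_I$ be the orthogonal projection onto $E_I$, and let $P_I^-$ be that onto the starting subspace. Then $\Pi_I=P_I-P_I^-$ is an orthogonal projection, of rank at most $d$ under (E2). The stopping rule at the parent, or $\|a_v\|\le1$ at the root, gives
$$\|\Pi_Ia_{I,v}\|\le4\sigma_I\qquad(v\in V_I).\tag{9}$$

*Step 3: the queried sets.* Take further independent standard Gaussian vectors $G_1,\dots,G_{n^2}$. Define $p_{I,j}\in\mathbb R^{V_I}$ by $p_{I,j}(v)=\rho\langle\Pi_Ia_{I,v},G_j\rangle$. Except with probability $O(n^{-25})$, we have

**(E3)** $\|p_{I,j}\|_\infty\le|I|$ for all $I$ and $j$;

**(E4)** $n^{-2}\sum_j|\langle c,G_j\rangle|\ge\|c\|/2$ for all $c\in\mathbb R^k$.

For (E3), note that by (9) each $p_{I,j}(v)$ has standard deviation at most $0.12|I|/\sqrt L$. For (E4), the average for a fixed unit vector has mean $\sqrt{2/\pi}$ and falls below $0.7$ with probability $e^{-\Omega(n^2)}$. Take a union bound over a $1/n$-net of the sphere of size at most $(3n)^n$. Then use $\max_j\|G_j\|\le n/5$, which also fails with probability $e^{-\Omega(n^2)}$.

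Let $\mathcal E$ be the event that (E1)–(E4) hold. If $\mathcal E$ fails, the family is empty. Otherwise fix an ordering of $V$ by nonincreasing $x$ and include all its initial segments. For each $I=(\alpha,\beta]$, each $j$, and both signs, include also all sets
$$S_\beta\cup\{v\in V_I\mid x(v)\pm p_{I,j}(v)>\theta\}\qquad(\theta\in\mathbb R).$$
This is a polynomial number of sets.

*Step 4: finite differences on one interval.* Assume $\mathcal E$, and let $g$ be as in the statement. Let $b^g$ and $b^h$ be the greedy bases for the fixed ordering, and put $e=b^g-b^h$.

For $I=(\alpha,\beta]$ let $h_I(Y)=h(S_\beta\cup Y)-h(S_\beta)$ for $Y\subseteq V_I$, and define $g_I$ likewise. For $p\in\mathbb R^{V_I}$ put
$$\Delta_I(p)=\hat h_I(x+p)+\hat h_I(x-p)-2\hat h_I(x)\ge0,$$
$$N_I(p)=\int_{\alpha-|I|}^{\beta+|I|}h\big(S_\beta\cup\{v\in V_I\mid x(v)+p(v)>\theta\}\big)\,d\theta\ge0 .$$
In particular,
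$$N_I(0)=\int_Ih(S_\theta)\,d\theta+|I|\,\big(h(S_\alpha)+h(S_\beta)\big).\tag{10}$$

Let $p=\pm p_{I,j}$. By (E3) and (F1) we have $\hat h_I(x+p)-\hat h_I(x)=N_I(p)-N_I(0)$, and the analogous identity holds for $g$. The restrictions of $b^g$ and $b^h$ to $V_I$ are subgradients of $\hat g_I$ and $\hat h_I$ at $x$. Hence
$$\langle b^g,p\rangle\le N_I(p)-N_I(0)+\varepsilon'\big(N_I(p)+N_I(0)\big),\qquad-\langle b^h,p\rangle\le N_I(-p)-N_I(0).$$
Add these inequalities and use $N_I(p)\le\Delta_I(p)+2N_I(0)$. Since both signs are allowed, we obtain
$$|\langle e,p_{I,j}\rangle|\le2\Delta_I(p_{I,j})+3\varepsilon'N_I(0).$$

Put $c_I=\Pi_I\sum_{v\in V_I}e(v)a_{I,v}$, so that $\langle e,p_{I,j}\rangle=\rho\langle c_I,G_j\rangle$. By (E4),
$$\|c_I\|\le\kappa_I:=\frac1\rho\Big(\frac4{n^2}\sum_j\Delta_I(p_{I,j})+6\varepsilon'N_I(0)\Big).\tag{11}$$

*Step 5: assembling the intervals.* Put $C_I=(\mathrm{Id}-P_I^-)\sum_{v\in V_I}e(v)a_{I,v}$. At the root this equals $\sum_ve(v)a_v$, because $e(V)=0$. If $I$ is not a leaf, then
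$$C_I=c_I+\sum_{J\text{ child of }I}(C_J+c'_J),\qquad c'_J=e(V_J)\,(\mathrm{Id}-P_I)\,a_{I,v_J}.$$

For $J=(\alpha,\beta]$ we have $e(V_J)=(g-h)(S_\alpha)-(g-h)(S_\beta)$. Thus (10) gives
$$\|c'_J\|\le\frac{\varepsilon'N_J(0)}{|J|}\cdot2\sigma_J\le\kappa_J .$$
The vector $c'_J$ lies on a line that does not depend on $g$. Let $\Pi'_J$ be the projection onto that line, with $\Pi'_J=0$ at the root.

At a leaf, $\|C_I-c_I\|\le\sigma_I\sum_{v\in V_I}|e(v)|$. Since $\|e\|_1\le nU$, these remainders have total norm at most $n^{-3}$.

We have $z(v)-x(v)=\langle a_v,\zeta-\omega\rangle$ and $|\langle e,x\rangle|=|\hat g(x)-\hat h(x)|\le\varepsilon'\hat h(x)$. The decomposition therefore yields $|\langle e,z\rangle|\le\Lambda(z)$, where
$$\Lambda(z)=\varepsilon'\hat h(x)+\sum_I\kappa_I\big(\|\Pi_I(\zeta-\omega)\|+\|\Pi'_I(\zeta-\omega)\|\big)+n^{-3}\|\zeta-\omega\|.$$
The function $\Lambda$ does not depend on $g$. As $g(R)\ge\langle b^g,z\rangle$, the set $R$ is settled whenever $\mathcal E$ holds and
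$$\langle b^h,z\rangle\ge\Lambda(z).\tag{12}$$

*Step 6: the mean of $\Lambda$.* On $\mathcal E$, Lemma 7 and $\|\omega\|\le\sqrt n$ give
$$\mathbb E_z\Lambda\le\varepsilon'\hat h(x)+4\sqrt{dn}\sum_I\kappa_I+2n^{-2}.$$

Consider one generation of intervals. Averaging (10) over $\tau$ gives $\mathbb E_\tau\sum_IN_I(0)=O(\hat h(x))$.

The function $\Delta_I$ is convex and is unchanged when a constant vector is added to its argument. Up to such a constant, $p_{I,j}$ is the conditional expectation of $(\rho\langle a_v,G_j\rangle)_{v\in V_I}$ given $\Pi_IG_j$. Jensen's inequality and (F2) thus give
$$\mathbb E_{G_j}\sum_I\Delta_I(p_{I,j})\le2\big(\mathbb E_{G_j}\hat h(x_{\omega+\rho G_j})-\hat h(x_\omega)\big).$$
The right-hand side is nonnegative for every $\omega$, and its mean is $2(\Phi(t+\rho^2)-\Phi(t))$.

Sum over the $O(L)$ generations, and use (8) and $\rho=\Theta(d/(nL))$. We get
$$\mathbb E[\mathbf 1_{\mathcal E}\Lambda]=O\Big(L\sqrt{dn}\Big(\rho L^2+\frac{\varepsilon'}\rho\Big)\Big)m=O\Big(\frac{L^2d^{3/2}}{\sqrt n}+\frac{L^2\varepsilon'n^{3/2}}{\sqrt d}\Big)m=O(L^{-1/4})\,m.\tag{13}$$

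*Step 7: a change of measure.* Put
$$w=1+\big\langle\omega,\ \zeta/\|\zeta\|-\mathbb E_z[\zeta/\|\zeta\|]\big\rangle .$$
By Lemma 7, $\mathbb E_zw=1$ and $\mathbb E_z[w\zeta]=\omega$. Hence $\mathbb E_z[wz]=x$, and so $\mathbb E[w\langle b^h,z\rangle]=\mathbb E\,\hat h(x)=m$.

For fixed $z$, the variable $w-1$ is a centered Gaussian of variance at most $8s^2$. The event $\mathcal E'=\mathcal E\cap\{0\le w\le2\}$ therefore fails with probability $O(n^{-25})$. Since $|\langle b^h,z\rangle|\le U$, the Cauchy–Schwarz inequality shows that the complement of $\mathcal E'$ contributes $o(1)$ to the last expectation. With (13) we obtain, for large $n$,
$$\mathbb E\big[\mathbf 1_{\mathcal E'}\,w\,(\langle b^h,z\rangle-\Lambda(z))\big]\ge m-o(1)-O(L^{-1/4})\,m\ge\tfrac12 .$$
The integrand is at most $2U$, and it is positive only if $\mathcal E$ and (12) hold. These therefore hold with probability at least $1/(4U)$. $\square$

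**Theorem 9.** *Let $\varepsilon\le n^{-4/3}/\ln^3n$. There is a randomized algorithm that, given an $\varepsilon$-oracle for a normalized submodular $f$, always returns a negative set or a certificate, and makes $n^{O(1)}$ calls in expectation. In particular, if $\mathbf 0\in B(f)$, then a certificate of size $n^{O(1)}$ exists. No polynomial bound is claimed for the computation between calls.*

PROOF: We may assume that $n$ is large. Run Algorithm Membership, and stop if it finds a negative set. Otherwise go through the rounds in which a pair was added to $A$.

Consider such a round, with its family $\mathcal D$, its scaling, and its pair $(u_0,v_0)$. Let $\mathcal R$ consist of those $R\in\mathcal D$ separating the pair for which $g(R)<0$ for some $g$ consistent with $\varphi$ on all sets queried so far. This family can be computed by linear programming without further calls. Generate $\mathcal Q$ by Proposition 8, query $\overline X$ for all $X\in\mathcal Q$, and update $\mathcal R$. Repeat this $12nU$ times, or until $\mathcal R$ is empty.

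At the end, check whether the queried family is a certificate. If it is not, query all $2^n$ sets. The output is then always correct.

Suppose that the run of Membership was accurate and asserted membership. Then $f\ge0$, and in each round the function $h=f^{\mathcal D}$ satisfies the hypotheses of Proposition 8. A consistent $g$ satisfies $0\le g\le\mu$ on $\mathcal T(\mathcal D)$, so $g^{\mathcal D}$ is normalized and submodular. For $X\in\mathcal Q$,
$$|g^{\mathcal D}(X)-h(X)|=|g(\overline X)-f(\overline X)|\le4\varepsilon f(\overline X)\le4\varepsilon h(X).$$
Since $g^{\mathcal D}=g$ on $\mathcal D$, each repetition multiplies $\mathbb E|\mathcal R|$ by at most $1-1/(4U)$. Thus $\mathcal R$ ends up nonempty with probability at most $2^ne^{-3n}$.

Suppose that it ends up empty in every round. Every consistent $g$ is then nonnegative on each set that was removed from $\mathcal D$. By Lemma 2 it is zero on the final $\mathcal D$. So the queried family is a certificate. The exhaustive search therefore occurs with probability $O(n^24^{-n})$, and its expected cost is $O(1)$. $\square$

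### 5.2. A lower bound for certificates

The function $f_R$ in Theorem 5 was chosen without regard to the queried sets. To defeat a certificate we may adapt the function to them. We do so by an interpolation that cancels most of the deviation from $f_0$ on those sets and preserves submodularity.

**Theorem 10.** *There is an absolute constant $c>0$ such that, for all sufficiently large even $n$ and all $0<\varepsilon\le1/2$, every certificate for the $\varepsilon$-oracle $\varphi=f_0$ has at least $\frac16\exp(c\sqrt\varepsilon\,n^{2/3})$ sets.*

PROOF: Let $\mathcal Q$ be a smaller family, which we may assume nonempty. It suffices to construct a normalized submodular $g$ with a negative value such that $|g-f_0|\le\frac\varepsilon2f_0$ on $\mathcal Q$. Take $c\le1/16$.

If $\varepsilon\ge n^{-2/3}$, then $\sqrt\varepsilon\,n^{2/3}\le\varepsilon n$, and a union bound for (7) shows that some $f_R$ will do. So assume $\varepsilon<n^{-2/3}$ and put $\ell=\ln(6|\mathcal Q|)$. Then
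$$1\le\ell\le c\sqrt\varepsilon\,n^{2/3}\le n^{1/3}.\tag{14}$$

Add $\emptyset$ to $\mathcal Q$, and let $n=2N$. For an $N$-element set $R$ and $x\in[0,1]^V$, write $a=x(R)$, $b=x(V\setminus R)$, and $t=a-b$. We identify sets with their characteristic vectors. Apply (6) with $\xi=2\sqrt{\ell|X\setminus Y|}$ to all nonempty differences $X\setminus Y$ of members of $\mathcal Q$. By a union bound we can fix $R$ so that
$$|t(X)|\le2\sqrt{\ell n},\qquad|t(X)-t(Y)|\le3\sqrt{\ell\,|X\triangle Y|}\qquad(X,Y\in\mathcal Q).\tag{15}$$

Put $W=C_1\sqrt{\ell n}$ and $r_0=C_2\ell^2n^{1/3}$. The constants $C_1\ge6$ and $C_2\ge1$ are chosen below, and until then the constants in $O(\cdot)$ do not depend on them. Note that $W=o(n)$.

*Step 1: a function with a negative value.* Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Let $H(t)=t^2$ for $|t|\le W$ and $H(t)=2W|t|-W^2$ otherwise. Define
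$$e(x)=2WN\big(\sigma(a/N)-\sigma(b/N)\big),\qquad g_1(x)=2a(N-a)+2b(N-b)+H(t)-e(x).$$
Then $g_1(\emptyset)=g_1(V)=0$ and $g_1(R)=-W^2$. By (5) and (15), $g_1=f_0-e$ on $\mathcal Q$.

For distinct $u,v$ and $|t|\ne W$ we have
$$\partial_u\partial_vg_1=\begin{cases}-4+H''(t)+O(W/n)&\text{if $u,v\in R$ or $u,v\notin R$,}\\-H''(t)&\text{otherwise.}\end{cases}$$
Hence
$$\partial_u\partial_vg_1\le0\ \text{ for }|t|>W,\qquad\partial_u\partial_vg_1\le-1\ \text{ for }|t|<W.\tag{16}$$

As a function of $(t,b)$, the term $e$ has partial derivatives $O(W)$ and $O(W|t|/n)$, and it vanishes at $t=0$. So (15) gives
$$|e(X)|=O(W\sqrt{\ell n}),\qquad|e(X)-e(Y)|=O\big(W\sqrt{\ell\,|X\triangle Y|}\big)\qquad(X,Y\in\mathcal Q).\tag{17}$$

*Step 2: interpolation.* We use inverse distance weights in the manner of Shepard [18]. For $Y\in\mathcal Q$ put
$$D_Y(x)=r_0+\|x-\mathbf 1_Y\|_1,\qquad\lambda_Y=\frac{D_Y^{-(2\ell+1)}}{\sum_{Y'\in\mathcal Q}D_{Y'}^{-(2\ell+1)}},\qquad\tilde e(x)=\sum_{Y\in\mathcal Q}\lambda_Y(x)\,e(Y).$$
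Each $D_Y$ is affine on the cube, with partial derivatives $\pm1$.

Fix $x$, let $Y_0$ minimize $D_Y(x)$, and put $D=D_{Y_0}(x)\ge r_0$. Logarithmic differentiation gives
$$|\partial_u\lambda_Y|=O(\ell/D)\,\lambda_Y,\qquad|\partial_u\partial_v\lambda_Y|=O(\ell^2/D^2)\,\lambda_Y .$$
Separating the terms with $D_Y>2D$, we find
$$\sum_Y\lambda_Y\sqrt{D_Y}\le\sqrt{2D}+|\mathcal Q|\,4^{-\ell}\sqrt D\le3\sqrt D .$$
Since $|Y\triangle Y_0|\le2D_Y$, it follows from (17) that
$$\sum_Y\lambda_Y\,|e(Y)-e(Y_0)|=O(W\sqrt{\ell D}).\tag{18}$$

The weights sum to $1$, so we may subtract the constant $e(Y_0)$ before differentiating $\tilde e$. This yields
$$|\tilde e|=O(W\sqrt{\ell n}),\qquad|\partial_u\tilde e|=O(W\ell^{3/2}r_0^{-1/2}),\qquad|\partial_u\partial_v\tilde e|=O(W\ell^{5/2}r_0^{-3/2}).\tag{19}$$
For $X\in\mathcal Q$ we have $Y_0=X$ and $D=r_0$, and (18) gives
$$|\tilde e(X)-e(X)|=O(W\sqrt{\ell r_0}).\tag{20}$$

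*Step 3: the corrected function.* Define
$$Z(x)=\sigma\Big(1+\frac tW\Big)\,\sigma\Big(1-\frac tW\Big)\,\sigma\Big(\frac{3(a+b)}n\Big)\,\sigma\Big(\frac{3(n-a-b)}n\Big),\qquad g=g_1+Z\tilde e .$$
The function $Z$ vanishes unless $|t|<2W/3$ and $n/9<a+b<8n/9$. So $g$ is normalized and $g(R)<0$.

The first and second derivatives of $Z$ are $O(1/W)$ and $O(1/W^2)$. By (14) and (19),
$$|\partial_u\partial_v(Z\tilde e)|=O\big(C_1^{-1}+C_2^{-1/2}+C_1C_2^{-3/2}\big).$$
Choose $C_1$, and then $C_2$, so that this is at most $1$. By (16), $\partial_u\partial_vg\le0$ for all distinct $u,v$ whenever $|t|\ne W$. The gradient of $g$ is Lipschitz, and the set $|t|=W$ has measure zero in each two-dimensional face of the cube. Integration over these faces shows that $g$ is submodular on $2^V$.

Finally, let $X\in\mathcal Q$, so that $|t|\le W/3$. If $e(X)\ne0$, then $\max\{a,b\}>N/3$ and $\min\{a,b\}<2N/3$. For large $n$ this gives $2n/9\le|X|\le7n/9$, and hence $Z(X)=1$. In all cases, therefore,
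$$g(X)-f_0(X)=Z(X)\big(\tilde e(X)-e(X)\big).$$
By (20) this is $O(\ell^2n^{2/3})$. It is zero unless $n/9<|X|<8n/9$, in which case $f_0(X)\ge8n^2/81$. Thus the relative error is $O(\ell^2n^{-4/3})=O(c^2\varepsilon)$, which is at most $\varepsilon/2$ for small $c$. $\square$

The same bound applies to the number of calls made on $f_0$ by any deterministic or randomized algorithm that never errs. It is superpolynomial as soon as $\varepsilon n^{4/3}/\ln^2n\to\infty$.

## 6. Concluding Remarks

In terms of relative precision, polynomially many values decide membership at $(1+o(1))\log_2n$ bits each, and certify it at $(\frac43+o(1))\log_2n$ bits each. Neither coefficient can be lowered. Between the two thresholds, a polynomial membership test must in general answer without a certificate, as the test in [9] does.

Three questions remain. Theorem 9 bounds only the number of calls, and we do not know whether its certificates can be found and checked in polynomial time, or found deterministically. The second threshold is located only between $n^{-4/3}\ln^{-3}n$ and $n^{-4/3}\ln^2n$. Finally, both lower bounds use adversarial errors, and correctly rounded values may need fewer bits.

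## References

[1] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin: Escaping the local minima via simulated annealing: Optimization of approximately convex functions. *Proceedings of COLT* (2015).

[2] E. Blais, C. L. Canonne, T. Eden, A. Levi, and D. Ron: Tolerant junta testing and the connection to submodular optimization and function isomorphism. *Proceedings of SODA* (2018).

[3] D. Dadush, L. A. Végh, and G. Zambelli: Geometric rescaling algorithms for submodular function minimization. *Proceedings of SODA* (2018) 832–848.

[4] M. El Halabi and S. Jegelka: Optimal approximation for unconstrained non-submodular minimization. *Proceedings of ICML* (2020).

[5] A. Ene and H. L. Nguyen: A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403 (2026).

[6] U. Feige, V. S. Mirrokni, and J. Vondrák: Maximizing non-monotone submodular functions. *SIAM Journal on Computing* **40** (2011) 1133–1153.

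[7] J. Fox and D. P. Woodruff: Symmetric submodular minimization from comparisons. arXiv:2610.10518 (2026).

[8] S. Fujishige: *Submodular Functions and Optimization*, Second Edition (Elsevier, 2005).

[9] S. Fujishige: A note on submodular function minimization by Chubanov's LP algorithm. *Discrete Optimization* **33** (2019) 140–145.

[10] S. Fujishige and S. Iwata: A descent method for submodular function minimization. *Mathematical Programming* **92** (2002) 387–390.

[11] M. X. Goemans, S. Gupta, and P. Jaillet: Discrete Newton's algorithm for parametric submodular function minimization. *Proceedings of IPCO* (2017).

[12] T. Horel and Y. Singer: Maximization of approximately submodular functions. *Advances in Neural Information Processing Systems* **29** (2016).

[13] S. Iwata, L. Fleischer, and S. Fujishige: A combinatorial strongly polynomial algorithm for minimizing submodular functions. *Journal of the ACM* **48** (2001) 761–777.

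[14] Y. T. Lee, A. Sidford, and S. S. Vempala: Efficient convex optimization with membership oracles. *Proceedings of COLT* (2018).

[15] D. R. Lewis: Finite dimensional subspaces of $L_p$. *Studia Mathematica* **63** (1978) 207–212.

[16] A. Risteski and Y. Li: Algorithms and matching lower bounds for approximately-convex optimization. *Advances in Neural Information Processing Systems* **29** (2016).

[17] A. Schrijver: A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Ser. B* **80** (2000) 346–355.

[18] D. Shepard: A two-dimensional interpolation function for irregularly-spaced data. *Proceedings of the 23rd ACM National Conference* (1968) 517–524.

[19] Y. Singer and J. Vondrák: Information-theoretic lower bounds for convex optimization with erroneous oracles. *Advances in Neural Information Processing Systems* **28** (2015).

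[20] Z. Svitkina and L. Fleischer: Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing* **40** (2011) 1715–1737.
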